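# Distribution-Free Prediction Guarantees for Covariance Fitting: A Sharp Constant, Overfitting and Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance-fitting (SPICE) predictor solves a square-root lasso problem with no tuning parameter. With $d\gg n$ features it can fit the noise in $n$ samples almost exactly, and its known out-of-sample guarantee is then uninformative. A norm-based bound can explain such a fit only if its leading constant is exact. Existing bounds of this kind rely on Gaussian or similarly structured features.

We prove one that allows arbitrary dependence among the features. Assume i.i.d. data, bounded outcomes with noise variance $\sigma^2$, and bounded features scaled to have noise-weighted second moments at most one. Let $U$ be the training root-MSE plus $\sqrt{2\log(d/n)/n}$ times the $\ell_1$-norm of the coefficients. With high probability, every clipped linear predictor has excess MSE at most $C\{(U-\sigma)_++1/\log(d/n)+(\log d)/n\}^c$, for a small absolute $c>0$. The constant $2$ cannot be lowered.

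As a consequence, the SPICE cost yields a sequentially computable bound on the excess MSE, given $\sigma$. Under homoscedastic noise and an approximation condition, we also show that clipped SPICE overfits benignly whenever the features contain a sufficiently large, evenly spread and incoherent subfamily. The other bounded features may be arbitrary.

## 1 Introduction

Samples $(x_1,y_1),(x_2,y_2),\dots$ arrive independently from an unknown distribution $P$. After $n$ of them, the next outcome is predicted using

$$f_\theta(x)=\sum_{k=1}^d\theta_k\phi_k(x).$$

Osama et al. (2023) obtain $\theta$ by fitting a nominal covariance model. They bound the out-of-sample error without assuming that the model is correct. Their bound displays only a logarithm of $d$, but its constant contains the square of a bound on $\|\theta\|_1$. When $d\gg n$, the learned norm can be of order $\sqrt{n/\log(d/n)}$ and the training error can vanish. The bound then gives no information.

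Does a guarantee survive in this regime when nothing is assumed about the joint distribution of the features? For bounded outcomes, bounded normalized features and clipped predictions, we show that

- an out-of-sample bound with the exact leading constant holds for every feature family (Theorem 1),
- the bound can be evaluated along the stream from the SPICE cost and the noise level (Theorem 2),
- SPICE is consistent despite vanishing training error if the target is approximable and a suitable subfamily of the features is incoherent (Theorem 3),
- the constant is the smallest Wasserstein radius that gives such a guarantee, and the guarantee tolerates small errors in the features (Theorem 4).

*Notation:* $[z]$ is $z$ clipped to $[-1,1]$, and $z_\pm=\max(\pm z,0)$. We write $\langle g,h\rangle=\int gh\,dP$, with norm $\|g\|_P$. Relative entropy, entropy and mutual information are $\mathrm{KL}$, $\mathrm H$ and $\mathrm I$.

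## 2 Problem formulation

Let $\Phi$ be the $n\times d$ matrix with entries $\phi_k(x_i)$, and let $\mathbf y$ collect the outcomes. The nominal covariance matrix is

$$\mathbf C_\lambda=\Phi\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)\Phi^\top+\lambda_0\mathbf I .$$

SPICE (Stoica et al., 2011) minimizes $\mathrm{tr}\{(\mathbf{yy}^\top-\mathbf C_\lambda)\mathbf C_\lambda^{-1}(\mathbf{yy}^\top-\mathbf C_\lambda)\}$ over $\lambda\ge0$. By Osama et al. (2023, Eq. 14), the resulting predictor is $f_\theta$, where $\theta$ minimizes the square-root lasso cost

$$J_n(\theta)=\frac{\|\mathbf y-\Phi\theta\|_2}{\sqrt n}+\frac1{\sqrt n}\sum_k\psi_k|\theta_k|,\qquad \psi_k^2=\frac1n\sum_i\phi_k(x_i)^2. \tag{1}$$

Put $f^\star(x)=\mathbb E[y\mid x]$, $\xi=y-f^\star(x)$ and $\sigma^2=\mathbb E\xi^2$. Our standing assumption is that, for some $A\ge1$,

$$|y|\le1,\qquad |\phi_k|\le A,\qquad \mathbb E[\xi^2\phi_k(x)^2]\le\sigma^2\quad\text{for all }k. \tag{2}$$

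The last condition fixes the scale of the features. It holds whenever $|\phi_k|\le1$. It also holds if $\mathbb E\phi_k^2\le1$ and the noise is homoscedastic, meaning that $\mathbb E[\xi^2\mid x]$ is constant. The features may be correlated, uncentered or repeated, and $f^\star$ need not lie in their span.

We measure performance by

$$\mathrm{MSE}(\theta)=\int\big(y-[f_\theta(x)]\big)^2dP=\sigma^2+\big\|[f_\theta]-f^\star\big\|_P^2.$$

Throughout, $d\ge3n$ and

$$\ell=\log\frac dn,\qquad \varrho=\sqrt{\frac{2\ell}n},\qquad \omega=\frac1\ell+\frac{\log d}n .$$

Note that $\omega\ge2/\sqrt n$, and that $\omega\to0$ exactly when $d/n\to\infty$ and $\log d=o(n)$. The central quantity is

$$U_n(\theta)=\frac{\|\mathbf y-\Phi\theta\|_2}{\sqrt n}+\varrho\|\theta\|_1. \tag{3}$$

A good predictor with small norm has $U_n\approx\sigma$ through the first term. An efficient interpolator of the noise has $U_n\approx\sigma$ through the second. We ask whether $U_n\approx\sigma$ always forces $\mathrm{MSE}\approx\sigma^2$.

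## 3 Other approaches to out-of-sample guarantees

Earlier work falls into two groups. The first is distribution-free. It includes margin bounds (Schapire et al., 1998; Høgsgaard, 2026) and optimistic rates (Srebro et al., 2010). These bounds lose constant or logarithmic factors in the complexity term. For an interpolator of noise that term is of order $\sigma$, so they cannot give consistency.

The second group obtains consistency from assumptions on the design. Koehler et al. (2021) and Zhou et al. (2021) prove uniform bounds with exact constants for Gaussian features. Wang et al. (2022) show that minimum $\ell_1$-norm interpolation has excess error asymptotic to $\sigma^2/\log(d/n)$ for isotropic Gaussian features and sparse targets; see also Kur & Pathak (2026). Barzilai & Shamir (2026) and Adamczak et al. (2026) treat minimum-norm interpolation under sub-Gaussian or concentration assumptions. The former cover $\ell_p$-norms with $p>1$ and give an $\ell_1$ counterexample in exponential dimension. Ju et al. (2020) raise the question of $\ell_1$ interpolation with Fourier features.

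To our knowledge, Theorem 1 is the first uniform bound that combines the generality of the first group with the exact constant of the second. Its rate is much slower than the Gaussian rates.

The proof borrows three familiar devices: Maurey's sampling argument, as used in margin theory; the relative-entropy potential of online learning (Kivinen & Warmuth, 1997); and information bounds on selection bias (Russo & Zou, 2016). The new step combines them so that a leave-one-out calculation remains valid after conditioning on a random sketch of the predictor.

## 4 Guarantees for covariance fitting

### 4.1 Out-of-sample performance

**Theorem 1.** *Assume (2). There are an absolute constant $c>0$ and a constant $C_A$, depending only on $A$, such that with probability at least $1-e^{-\sqrt n}$,*

$$\boxed{\ \mathrm{MSE}(\theta)\le\sigma^2+C_A\big\{(U_n(\theta)-\sigma)_++\omega\big\}^{c}\quad\text{for all }\theta\in\mathbb R^d.\ } \tag{4}$$

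The proof views $\theta$ as a distribution over features and samples a sketch from it. If the predictor has a substantial out-of-sample error, the sketch correlates with that error. If $U_n\approx\sigma$, however, the sketch reveals almost nothing about the data beyond an explicit tilt of the labels. A leave-one-out calculation then rules out the correlation.

**Proof.**

*Step 1: Reduction.* Fix $\delta\in[\sqrt\omega,1]$ and $B\in(0,2]$. Let $\mathcal E$ be the event that some rational $\theta$ satisfies

$$\varrho\|\theta\|_1\le B,\qquad \|\mathbf y-\Phi\theta\|_2/\sqrt n\le\sigma-B+\delta \tag{5}$$

and $\mathrm{MSE}(\theta)>\sigma^2+C_A\delta^c$. We show that $\Pr(\mathcal E)<e^{-2\sqrt n}$.

This suffices. Take a union bound over the at most $2n^2$ pairs $(B,\delta)$ of multiples of $1/n$. For a given $\theta$, round $\varrho\|\theta\|_1$ and $(U_n(\theta)-\sigma)_++\sqrt\omega+1/n$ up to this grid. Then (4) follows with adjusted constants, and extends to irrational $\theta$ by continuity. Bounded $n$, and $\delta$ bounded away from zero, are covered by $\mathrm{MSE}\le4$.

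Suppose instead that $\Pr(\mathcal E)\ge e^{-2\sqrt n}$. From now on, expectations are conditional on $\mathcal E$, and $\theta$ is the first witness in a fixed enumeration. The samples $Z_i=(x_i,y_i)$ are exchangeable jointly with $\theta$, and

$$\mathrm{KL}(\mathrm{Law}(Z_{1:n})\,\|\,P^n)\le2\sqrt n\le\omega n.$$

Let $Z'=(x',y')\sim P$ be independent of everything else. We reach a contradiction by proving $\mathbb E\,\mathrm{MSE}(\theta)\le\sigma^2+C_A\delta^c$.

We use the variational inequality $\mathbb E_{Q'}g\le\mathrm{KL}(Q'\|Q)+\log\mathbb E_Qe^g$. Applied to $-g$, it gives

$$\mathbb E_Qg\le2\{\mathbb E_{Q'}g+\mathrm{KL}(Q'\|Q)\}\qquad\text{for }0\le g\le1. \tag{6}$$

For a discrete random variable $S$, define

$$\iota_i(S)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_i\mid S,Z_{<i})\,\|\,P\big),\qquad \Delta(S)=\sum_{i=1}^n\iota_i(S).$$

By the chain rule,

$$\Delta(S)=\mathrm{KL}(\mathrm{Law}(Z_{1:n})\|P^n)+\mathrm I(S;Z_{1:n})\le2\sqrt n+\mathrm H(S).$$

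If $Z_1,\dots,Z_t$ are exchangeable jointly with $S$, superadditivity gives

$$\mathrm{KL}\big(\mathrm{Law}(S,Z_1)\,\|\,\mathrm{Law}(S,Z')\big)\le\Delta(S)/t. \tag{7}$$

Enlarge the feature list to the $2d+1$ functions $0,\pm\phi_1,\dots,\pm\phi_d$. For a probability vector $\mu$ on this list, write $\mu(\phi)=\sum_k\mu_k\phi_k$. By (5), $f_\theta=(B/\varrho)\pi(\phi)$ for a probability vector $\pi$ determined by $\theta$.

The count vector of $m$ draws from the list has entropy at most

$$\log\binom{2d+m}{m}\le m\log(e+2ed/m). \tag{8}$$

If $m=\lceil\beta n/\ell\rceil$ with $\omega\le\beta\le1$, then $n/\ell^2\le m\le2\beta n/\ell$, so the counts satisfy $\Delta=O(\beta n)$.

*Step 2: Small norms.* Set $\beta=\delta^{c_0}$, where the small absolute constant $c_0$ is chosen in Step 9. We may assume that $\delta$ is small in terms of $A$. In particular, $\beta\ge2\delta$.

Suppose $B\le\beta$. Replace $\pi$ by the empirical distribution of $\lceil\beta n/\ell\rceil$ draws from it. The resulting function has conditional mean $f_\theta$ and pointwise variance at most $A^2\beta$. The loss $(y-[z])^2$ is bounded, Lipschitz in $z$, and at most $(y-z)^2$. Hence (5), (7) and Pinsker's inequality give

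$$\mathbb E\,\mathrm{MSE}(\theta)\le(\sigma+\delta)^2+O(A\sqrt\beta),$$

which settles this case.

Now let $B>\beta$. By (5), $\sigma\ge B/2$. Define

$$b=B/\sigma\in[\beta,2],\qquad \tau=\varrho/\sigma,\qquad F_\mu=\mu(\phi)/\tau-f^\star/b,$$

so that $f_\theta-f^\star=bF_\pi$.

In the rest of the proof, $C$ denotes quantities bounded by absolute powers of $M=2A/\beta$. These powers do not depend on $c_0$. We have

$$\tau\le C\delta\le1,\qquad (\tau\sqrt n)^{-1}\le\delta,\qquad |F_\mu|\le C/\tau .$$

*Step 3: An entropy potential.* Let $S_0$ be the counts $N_k$ of $m_0=\lceil\omega n/\ell\rceil$ draws from $\pi$, so that $\Delta(S_0)\le C\omega n$. Set $\pi_{0,k}=(N_k+1)/(m_0+2d+1)$.

Since $\pi_k\,\mathbb E[(N_k+1)^{-1}\mid\pi]\le1/(m_0+1)$, Jensen's inequality gives

$$\mathbb E\,\mathrm{KL}(\pi\|\pi_0)\le\log(1+2d/m_0)\le\ell+2\log\ell+2.$$

Therefore

$$\tau^{-2}\,\mathbb E\,\mathrm{KL}(\pi\|\pi_0)\le n(\sigma^2/2+C\delta). \tag{9}$$

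By (2), Hoeffding's lemma, the variational inequality and $2\sqrt n+\log d\le2\omega n$,

$$\mathbb E\max_k\frac1{n-i+1}\sum_{j\ge i}\xi_j^2\phi_k(x_j)^2\le\sigma^2+C\delta\sqrt{\frac n{n-i+1}}. \tag{10}$$

For $\kappa\in[\beta/4,1]$, define the strictly concave function

$$G_t^\kappa(\mu)=\sum_{i\le t}\Big\{\xi_iF_\mu(x_i)-\kappa\big(F_\mu(x_i)-\xi_i\big)^2\Big\}-\tau^{-2}\mathrm{KL}(\mu\|\pi_0).$$

If $L$ is affine and $\mu$ maximizes $G=G_t^\kappa+L$, first-order optimality gives

$$G(\nu)\le G(\mu)-\tau^{-2}\mathrm{KL}(\nu\|\mu)\qquad\text{for all }\nu. \tag{11}$$

**Lemma 1.** *Let $S$ determine $S_0$ and $L$, with the samples exchangeable jointly with $S$. Put $V_t=\max_\mu(G_t^\kappa+L)(\mu)$. For $0\le s\le t\le n$,*

$$\mathbb E(V_t-V_s)\le(t-s)\frac{\sigma^2}2+Cn\delta+C\sum_{s<i\le t}\iota_i(S).$$

*Proof of Lemma 1.* Let $\mu$ be the maximizer at time $i-1$. Write $W=F_\mu(x_i)$, $v=\mu(\phi(x_i)^2)$ and $\xi=\xi_i$. For real $q$ and $z$, with $u=\xi-q$,

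$$\xi z-\kappa(z-\xi)^2\le uz+q\xi+q^2/(4\kappa).$$

Together with (11), this yields

$$V_i-V_{i-1}\le uW+q\xi+\frac{q^2}{4\kappa}+\tau^{-2}\log\sum_k\mu_ke^{\tau u(\phi_k(x_i)-\mu(\phi(x_i)))}.$$

The last term is at most $vu^2/2+C\min(\tau|u|,1)u^2$. To see this, use Taylor's formula if $2A\tau|u|\le1$, and Hoeffding's lemma otherwise. Since $|\xi|\le2$, we have $\min(\tau|u|,1)u^2\le27\tau+9q^2$. Thus, for a constant $C_1\ge A^2$,

$$V_i-V_{i-1}\le\tfrac12v\xi^2+\xi\{W+(1-v)q\}-qW+C_1q^2+C\tau.$$

Choose $q=W/(2C_1)$. The three middle terms become $Y=\xi\widetilde W-W^2/(4C_1)$, where $|\widetilde W|\le2|W|$ and $\widetilde W$ does not depend on $y_i$.

If $Z_i$ were a fresh draw from $P$, Hoeffding's lemma would give $\mathbb Ee^{Y/(8C_1)}\le1$. The variational inequality therefore gives $\mathbb EY\le8C_1\iota_i(S)$.

Finally, $Z_i,\dots,Z_n$ are exchangeable given $\mu$, so (10) bounds $\mathbb Ev\xi^2$. Summing over $i$ proves the lemma. $\square$

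Taking $S=S_0$ and $L=0$, we obtain

$$\mathbb E\max_\mu G_t^\kappa(\mu)\le t\sigma^2/2+Cn\delta. \tag{12}$$

*Step 4: $F_\pi$ nearly interpolates the noise.* Put $r_i=F_\pi(x_i)-\xi_i$. By (7) and Pinsker's inequality,

$$|\mathbb E\xi_1^2-\sigma^2|\le C\delta,\qquad |\mathbb E\xi_1f^\star(x_1)|\le C\delta.$$

Evaluating (12) at $\pi$ with $t=n$, and using (9), gives $\mathbb E\xi_1r_1\le\kappa\,\mathbb Er_1^2+C\delta$.

The training residual is $(1-b)\xi_i-br_i$. If $b\le1$, squaring the second condition in (5) gives

$$b^2\,\mathbb Er_1^2\le2b(1-b)\,\mathbb E\xi_1r_1+C\delta,$$

and we take $\kappa=b/4$. If $b>1$, then (5) bounds both $b-1$ and the training root-MSE by $C\delta$. In either case,

$$\mathbb Er_1^2\le C\delta,\qquad \mathbb E\,G_n^1(\pi)\ge n\big(\sigma^2/2-C\sqrt\delta\big). \tag{13}$$

*Step 5: The sketch.* Fix $\epsilon\in[\delta^{1/3},\delta^{1/30}]$. Enlarge it by a factor of at most two so that $m=\epsilon/\tau^2$ is an integer. Draw new indices $k_1,\dots,k_m$ independently from $\pi$, and set

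$$S_1=(S_0,k_1,\dots,k_m),\qquad h=\tau\sum_{j\le m}\phi_{k_j}.$$

We have $\mathrm I(k_{1:m};Z_{1:n}\mid S_0)\le m\,\mathbb E\,\mathrm{KL}(\pi\|\pi_0)$. By (9),

$$\Delta(S_1)\le n(\epsilon\sigma^2/2+C\delta). \tag{14}$$

Let $\bar h$ be $h$ clipped to $[-1/4,1/4]$. Define the probability measure $dQ=(1+\xi\bar h(x))\,dP$, which satisfies $Q\ge P/2$. We claim that

$$\Lambda:=\mathbb E\log\big(1+\xi_1\bar h(x_1)\big)\ge\epsilon\sigma^2/2-C\epsilon^{3/2}. \tag{15}$$

The map $z\mapsto\log(1+\xi\bar z)$ is $4$-Lipschitz and is at least $\xi z-\xi^2z^2/2-C|z|^3$. By (13), replacing $h(x_1)$ with $z=h(x_1)-\epsilon r_1$ costs at most $C\sqrt\delta\le C\epsilon^{3/2}$.

Given the data, $z$ has mean $\epsilon(\xi_1+f^\star(x_1)/b)$, variance at most $\epsilon\,\pi(\phi(x_1)^2)$, and third absolute moment at most $C\epsilon^{3/2}$. Step 4 and (10) therefore give

$$\mathbb E\xi_1z\ge\epsilon\sigma^2-C\delta,\qquad \mathbb E\xi_1^2z^2\le\epsilon\sigma^2+C(\delta+\epsilon^2).$$

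This proves (15).

The leading terms of (14) and (15) agree. This cancellation is where the exact value of $\varrho$ is needed. Define

$$\tilde\iota_i=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_i\mid S_1,Z_{<i})\,\|\,Q\big)=\iota_i(S_1)-\Lambda\ge0.$$

Then

$$\sum_i\tilde\iota_i\le Cn\epsilon^{3/2},\qquad \iota_i(S_1)\le\tilde\iota_i+C\epsilon. \tag{16}$$

*Step 6: The sketch detects out-of-sample error.* We first control tails.

**Lemma 2.** *Let $t\ge n/2$, and let $Z_1,\dots,Z_t$ be exchangeable jointly with a random probability vector $\mu$. Put $D=\mathbb E(F_\mu(x_1)-\xi_1)^2$. For $R\ge2$,*

$$\mathbb E\big(|F_\mu(x')|-R\big)_+\le C\Big\{(1+D)\frac{\log^2R}{R}+\delta\Big\}.$$

*Proof of Lemma 2.* Let $2\le s\le C/\tau$. Replace $\mu$ by the empirical distribution of $\lceil C\log s/(s\tau)^2\rceil$ draws, and call the resulting function $\widetilde F$. At each point, Hoeffding's inequality gives $|\widetilde F-F_\mu|\le s/4$, except with conditional probability at most $s^{-2}$. By (8), the counts have entropy at most $Cn\log^2s/s^2$.

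Apply (6) and (7) to the event $|\widetilde F|>3s/4$. Then apply Markov's inequality to $F_\mu(x_1)^2$. This gives

$$\Pr\big(|F_\mu(x')|>s\big)\le C\big\{(1+D)\log^2s/s^2+n^{-1/2}\big\}.$$

Integrate from $R$ to $C/\tau$ and use $(\tau\sqrt n)^{-1}\le\delta$. $\square$

Let $\alpha(x)=\mathbb E_P[|\xi|\mid x]\le1$, and define

$$w=\max\big(\alpha,\mathbf 1\{\alpha\le\epsilon\}\big),\qquad \rho=w\cdot\Big[\frac{h-\epsilon f^\star/b}{\sqrt\epsilon}\Big],\qquad a_\star=\mathbb E\langle\rho,F_\pi\rangle.$$

Given the data and $x'$, the quantity being clipped equals $\sqrt\epsilon F_\pi(x')$ plus $m^{-1/2}$ times a sum of $m$ centered i.i.d. variables bounded by $2A$. By the Wasserstein form of the Berry–Esseen theorem, replacing this normalized sum by a Gaussian of equal variance changes the expectation of a $1$-Lipschitz function by $O(A/\sqrt m)\le C\epsilon$.

For a centered Gaussian $N$ of variance at most $A^2$, the mean of the clipped variable $[z+N]$ is odd and nondecreasing in $z$. Its slope on $[-1/2,1/2]$ is at least $1/(4A)$. Also, Lemma 2 and (13) give $\mathbb E|F_\pi(x')|\le C$. Hence

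$$\sqrt\epsilon\;\mathbb E\langle w,\min(F_\pi^2,1)\rangle\le C(a_\star+C\epsilon). \tag{17}$$

It remains to show that $a_\star$ is much smaller than $\sqrt\epsilon$.

*Step 7: An auxiliary predictor.* Set $\eta=\epsilon^{5/8}$ and $L(\mu)=\eta n\langle\rho,F_\mu\rangle$. Let $\mu_t$ maximize $G_t^1+L$, with value $V_t$. Put

$$a_t=\mathbb E\langle\rho,F_{\mu_t}\rangle,\qquad D_t=\mathbb E\big(F_{\mu_t}(x_t)-\xi_t\big)^2,\qquad t_0=n-\lceil\epsilon^{1/4}n\rceil\ge n/2.$$

Let $t_0\le t\le n$. By (16), $\sum_{i>t}\iota_i(S_1)\le Cn\eta^2$. Lemma 1, the bound $V_n\ge G_n^1(\pi)+L(\pi)$ and (13) give

$$\mathbb EV_t\ge t\sigma^2/2+\eta na_\star-Cn\eta^2.$$

On the other hand, $G_t^1$ equals $G_t^{1/2}$ minus half the sum of squared residuals. By (12) and exchangeability,

$$\mathbb EV_t\le t\sigma^2/2+Cn\delta-tD_t/2+\eta na_t.$$

Consequently,

$$\eta a_\star+D_t/4\le\eta a_t+C\eta^2. \tag{18}$$

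*Step 8: Adding one fresh sample.* Fix $t_0\le t<n$ and let $\mu=\mu_t$. Let $\nu$ be the maximizer at time $t+1$ when $Z_{t+1}$ is replaced by $Z'$. Write

$$\xi=y'-f^\star(x'),\quad W=F_\mu(x'),\quad v=\mu(\phi(x')^2),\quad r=F_\nu(x')-\xi,\quad u=\xi-2r.$$

Apply (6) to the conditional law of $Z_{t+1}$ and to $Q$, and use $P\le2Q$. This gives

$$p:=\mathbb E\min(r^2,1)\le4(D_{t+1}+\tilde\iota_{t+1}). \tag{19}$$

We next relate $W$ to $r$. The derivative of the added term with respect to the fitted value is $u$. Thus $\nu$ also maximizes $G_t^1+L+uF_{(\cdot)}(x')$, with $u$ held fixed. Adding (11) for $\mu$ and for $\nu$ gives

$$\mathcal J:=\sum_k(\nu_k-\mu_k)\log\frac{\nu_k}{\mu_k}\le\tau^2u\,\big(F_\nu(x')-W\big).$$

Each summand is at least $2(\nu_k-\mu_k)^2/(\nu_k+\mu_k)$. By Cauchy–Schwarz,

$$\tau^2\big(F_\nu(x')-W\big)^2\le\mathcal J\cdot\tfrac12(\mu+\nu)(\phi(x')^2),\qquad \|\nu-\mu\|_1^2\le\mathcal J.$$

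It follows that $F_\nu(x')-W=\chi u$ with $0\le\chi\le A^2$. This gives $\|\nu-\mu\|_1\le A\tau|u|$, and hence $\chi\le v+A^3\tau|u|$. Put $\gamma=v+A^3\tau|u|-\chi\ge0$. Rearranging,

$$W=(1-\chi)\xi+(1+2\chi)r=(1-v+\gamma)\xi+\zeta,\qquad|\zeta|\le C(|r|+\tau). \tag{20}$$

Neither $W$ nor $v$ depends on $y'$. Therefore $\mathbb EW\xi=0$, and $\mathbb Ev\xi^2\le\sigma^2$ by (2). Multiplying (20) by $\xi$ gives $\mathbb E\gamma\xi^2\le2\mathbb E|\zeta|$.

Let $\mathbb E'$ average over $y'$ alone, so that $\mathbb E'\xi_\pm=\alpha/2$. Multiplying (20) by $\pm\xi_\pm$ gives

$$\pm\alpha W/2=\mathbb E'\big\{(1-v+\gamma)\xi_\pm^2\pm\zeta\xi_\pm\big\}.$$

If $v\ge1$, both right-hand sides are at most $\mathbb E'(\gamma\xi^2+2|\zeta|)$. If $v<1$, both are at least $-2\mathbb E'|\zeta|$. Hence $\mathbb E\,\alpha|W|\le8\mathbb E|\zeta|$.

Where $\alpha\le\epsilon$, the first form of (20) gives $|W|\le C(\epsilon+\mathbb E'|r|)$. Combining the two bounds,

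$$a_t\le\mathbb E\,w|W|\le C(\mathbb E|r|+\epsilon). \tag{21}$$

Equation (20) also gives $|r|\le|W|+2A^2$. For $R\ge4A^2$, Lemma 2 therefore implies

$$\mathbb E|r|\le\sqrt p+Rp+C\big\{(1+D_t)\log^2R/R+\delta\big\}.$$

Insert this into (21) and multiply by $\eta$. Choose $R=1/(C_2\eta)$, with $C_2$ large enough that $C\eta Rp\le p/64$. Use $C\eta\sqrt p\le p/64+C\eta^2$, together with (19). Since $\eta$ is small,

$$\eta a_t\le\frac{D_t+D_{t+1}}8+C\big\{\tilde\iota_{t+1}+\eta^2\log^2(1/\eta)\big\}. \tag{22}$$

*Step 9: Conclusion.* Sum (18) over $t_0\le t\le n$. Use (22) for $t<n$, and use $a_n\le C/\tau\le C\sqrt n$ for the last term. The terms $D_t$ on the right are absorbed by those on the left. Divide by the number of terms, which is at least $\epsilon^{1/4}n$. By (16) and $n^{-1/2}\le\delta^2$,

$$a_\star\le C\eta\log^2(1/\eta).$$

Since $\eta=\epsilon^{5/8}$, (17) now gives

$$\mathbb E\langle w,\min(F_\pi^2,1)\rangle\le C\epsilon^{1/9}.$$

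Apply this bound twice. With $\epsilon=\delta^{1/30}$, the region $\{\alpha\le\delta^{1/30}\}$ contributes at most $C\delta^{1/270}$ to $\mathbb E\min(F_\pi(x')^2,1)$. With $\epsilon=\delta^{1/3}$, its complement contributes at most $C\delta^{1/27-1/30}=C\delta^{1/270}$.

Since $([f_\theta]-f^\star)^2\le4\min(F_\pi^2,1)$, we conclude that

$$\mathbb E\,\mathrm{MSE}(\theta)\le\sigma^2+M^K\delta^{1/270}$$

for an absolute $K$. Recall that $M=2A\delta^{-c_0}$. Each smallness condition used above follows from an inequality $M^{K'}\delta^{c'}\le1$ with absolute positive $K',c'$. A sufficiently small $c_0$ makes all of them hold for $\delta\le\delta_0(A)$, and makes the last term at most $C_A\delta^{1/540}$. Together with Step 2, this gives the contradiction. $\blacksquare$

**Remark.** The Gaussian form of such a bound, $\mathrm{MSE}\le U_n^2+o(1)$, is false in this generality, even with a constant factor. The following example is in the spirit of Grønlund et al. (2019).

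Fix a small $p>0$. Let $y=0$, let $x$ be uniform on $N=\lfloor n/\log(1/p)\rfloor$ points, and use $d=n^2$ random sign features. By Litvak et al. (2005), with high probability every $z\in\mathbb R^N$ has a representation with

$$\|\theta\|_1=O\big(\|z\|_\infty+\|z\|_2/\sqrt{\log(d/N)}\big).$$

The indicator of the unsampled points then has $\mathrm{MSE}\to p$, while $U_n^2=O(p/\log(1/p))$.

### 4.2 Sequential computation

The SPICE predictor is unchanged when a feature is rescaled. We therefore normalize $\mathbb E\phi_k^2=1$. The last condition in (2) then holds for homoscedastic noise, and for arbitrary noise if the features take values $\pm1$.

**Theorem 2.** *Assume (2) and $\mathbb E\phi_k^2=1$ for all $k$. With probability at least $1-2e^{-\sqrt n}$, and with adjusted constants,*

$$\mathrm{MSE}(\theta)\le\sigma^2+C_A\Big\{\big(\sqrt{2\ell}\,J_n(\theta)-\sigma\big)_++\omega\Big\}^c\quad\text{for all }\theta. \tag{23}$$

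*The cost $J_n(\theta)$ can be evaluated along the stream in $O(d^2)$ time per sample and $O(d^2)$ memory.*

**Proof.** By Hoeffding's inequality, $\max_k|\psi_k^2-1|\le A^2\sqrt\omega$, except with probability $2de^{-2\omega n}\le e^{-\sqrt n}$. We may assume $A^2\sqrt\omega\le1/2$ and $\sqrt{2\ell}J_n(\theta)\le2$, since (23) is otherwise trivial. Comparing (1) and (3),

$$U_n(\theta)\le\sqrt{2\ell}\,J_n(\theta)+4A^2\sqrt\omega.$$

Now apply Theorem 1. The cost (1) depends on the data only through $\Phi^\top\Phi$, $\Phi^\top\mathbf y$ and $\mathbf y^\top\mathbf y$, which are running sums. $\blacksquare$

The bound is uniform in $\theta$, so it applies to the iterates of any solver, whether or not they have converged. The failure probabilities are summable in $n$. A known lower bound on $\sigma$ is enough to evaluate the bound on the excess error.

### 4.3 Performance under overfitting

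We now give conditions under which the excess term in (23) vanishes. The features and $P$ may vary with $n$.

**Theorem 3.** *Assume (2) with fixed $A$, $\mathbb E\phi_k^2=1$, $d/n\to\infty$ and $\log d=o(n)$. Suppose the following.*

*(i) There are a subfamily $\mathcal S$ and an integer $N$ with $\log(|\mathcal S|/N)=(1+o(1))\ell$. Uniformly over sets of $N$ features in $\mathcal S$, the population Gram matrix has operator norm $o(N/(n\ell))$. Moreover, $\sum_{k\in\mathcal S}p_k\phi_k^2=1$ almost surely, for some weights $0\le p_k\le2/|\mathcal S|$.*

*(ii) There are deterministic $\theta^\circ$ with $|f_{\theta^\circ}|\le2$, $\|f_{\theta^\circ}-f^\star\|_P\to0$ and $\varrho\|\theta^\circ\|_1\to0$.*

*Then every $\widehat\theta$ with $J_n(\widehat\theta)\le(1+o(1))\min J_n$ satisfies, in probability,*

$$\frac1n\|\mathbf y-\Phi\widehat\theta\|_2^2\to0,\qquad\mathrm{MSE}(\widehat\theta)-\sigma^2\to0.$$

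No dependence condition is placed on the features outside $\mathcal S$, although $\widehat\theta$ is free to use them. The proof relies on a construction given in the appendix.

**Lemma 3.** *In the setting of Theorem 3, assume (i). Let $|g|\le2$ and $\max_{k\in\mathcal S}\mathbb E[(y-g(x))^2\phi_k(x)^2]\le s^2$, where $s$ stays bounded away from zero and infinity. For fixed $\eta\in(0,1/2)$, there is a data-dependent $\theta'$ such that, in probability,*

$$\varrho\|\theta'\|_1-\frac s{1-\eta}\to0,\qquad\frac\ell n\sum_i\big(y_i-g(x_i)-f_{\theta'}(x_i)\big)^2\to0,\qquad\|f_{\theta'}\|_P\to0.$$

**Proof of Theorem 3.** Take $g=f_{\theta^\circ}$. Then $\mathbb E[(y-g)^2\phi_k^2]\le\sigma^2+A^2\|g-f^\star\|_P^2$, so Lemma 3 applies with $s=\sigma+\eta$ for large $n$. Since $\max_k|\psi_k-1|\to0$ in probability,

$$\sqrt{2\ell}\,J_n(\theta^\circ+\theta')\le\frac{\sigma+\eta}{1-\eta}+o_P(1).$$

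As $\eta$ is arbitrary, $\sqrt{2\ell}\,J_n(\widehat\theta)\le\sigma+o_P(1)$. The training MSE is therefore $O_P(1/\ell)$, and Theorem 2 gives the second limit. $\blacksquare$

### 4.4 Distributional and in-sample robustness

Consider transporting the empirical distribution of $(\phi,y)$ at cost $\|\phi-\phi'\|_\infty^2$, with the outcomes held fixed. Blanchet et al. (2019) show that the largest root-MSE of the linear predictor within transport cost $r^2$ is

$$\|\mathbf y-\Phi\theta\|_2/\sqrt n+r\|\theta\|_1.$$

Thus $U_n$ is the distributionally robust training error at radius $\varrho$. Theorem 1 says that a predictor whose robust error reaches the noise level is nearly optimal after clipping. No smaller multiple of this radius has the same property.

**Theorem 4.**

*(a) For every fixed $\kappa<1$, Theorem 1 becomes false if $\varrho$ is replaced by $\kappa\varrho$, even for orthonormal features with values $\pm1$.*

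*(b) With adjusted constants, Theorem 1 remains true if $U_n$ is computed from a corrupted matrix $\widetilde\Phi$. This holds simultaneously for all $\widetilde\Phi$ whose columns differ from those of $\Phi$ by at most $A/\sqrt n$ in root-mean-square.*

**Proof.** (a) Let $x$ be uniform on a Boolean cube, and take $d=n^2$ parity features, including the constant. Let $y$ be an independent fair sign, so that $\sigma=1$. Condition (i) holds with $N=\lceil n\ell^2\rceil$.

Choose $a,\eta\in(0,1/2)$ with $\kappa\sqrt{1+a^2}<1-\eta$. Apply Lemma 3 with $g\equiv a$ and $s=\sqrt{1+a^2}$. For the predictor $a+f_{\theta'}$, the modified $U_n$ is below $\sigma$ with probability tending to one. Its MSE nevertheless tends to $\sigma^2+a^2$, while $\omega\to0$.

(b) Let $\widetilde U_n$ be the corrupted value. By the triangle inequality,

$$U_n\le\widetilde U_n+A\|\theta\|_1/\sqrt n\le(1+A\sqrt\omega)\,\widetilde U_n.$$

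If $\widetilde U_n\le2$, apply Theorem 1. Otherwise the bound is trivial. $\blacksquare$

## 5 Examples

We illustrate Theorem 3 with two feature families whose Gram matrices can be arbitrarily ill-conditioned.

### 5.1 Periodic features with singular covariates

Let $x\in[0,1)^q$ have a fixed distribution with

$$|\mathbb Ee^{2\pi i\,j^\top x}|\le C(1+|j|)^{-a},\qquad j\in\mathbb Z^q,$$

for some $0<a<q$. The uniform distribution on a circle in the plane is an example, with $a=1/2$. Let $|y|\le1$, with homoscedastic noise and any regression function.

Use the normalized nonzero features $\cos(2\pi j^\top x)$ and $\sin(2\pi j^\top x)$ with $|j|_\infty\le K_n$, taking one frequency from each pair $\pm j$. The squared norms before normalization tend to $1/2$ as $|j|\to\infty$, so the normalized features are uniformly bounded.

Let $\mathcal S$ consist of the complete sine–cosine pairs. The identity $\cos^2+\sin^2=1$ supplies the weights $p_k$. Absolute row sums bound the Gram norm of any $N$ features by $O(N^{1-a/q})$. Thus (i) holds with $N=\lceil n^{3q/a}\rceil$ when $\log d/\log n\to\infty$. Condition (ii) follows by approximating $f^\star$ with trigonometric polynomials of slowly increasing degree.

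Hence, for $\log n\ll\log d\ll n$, the training error of SPICE vanishes and its clipped MSE tends to $\sigma^2$.

### 5.2 Arbitrary additional features

Let $x$ be uniform on a Boolean cube, and let $|y|\le1$ with arbitrary noise. Suppose half of the features are distinct parities. The other half may be any $\pm1$-valued functions, such as trees, threshold units or near-duplicates.

Condition (i) holds with $N=\lceil n\ell^2\rceil$. Under (ii), clipped SPICE therefore overfits benignly throughout the range $d/n\to\infty$, $\log d=o(n)$.

## 6 Conclusion

For bounded outcomes and bounded normalized features, a predictor with $U_n(\theta)\le\sigma+o(1)$ is asymptotically optimal after clipping, provided $d/n\to\infty$ and $\log d=o(n)$. The constant in $U_n$ is exact, and no assumption on feature dependence is needed. Proving benign overfitting for a given feature family therefore reduces to exhibiting one sufficiently cheap fit. Every near-minimizer of the SPICE cost then inherits the guarantee.

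The exponent $c$ produced by the proof is very small, so (4) is not a practical numerical error bar. We have not determined the best exponent or treated the unclipped MSE.

## A Appendix: Proof of Lemma 3

We use Riesz products, each stopped when it becomes large. Expectations here are unconditional, and constants may depend on $A$, $\eta$ and the bounds on $s$.

Taking expectations in (i) shows that $\sum_kp_k=1$. By (i), every signed average of $N$ distinct features in $\mathcal S$ has norm at most $\vartheta$, where $\vartheta^2=o(1/(n\ell))$. The coefficient vectors of these averages have convex hull $\{a:\|a\|_1\le1,\ \|a\|_\infty\le1/N\}$. Hence

$$\Big\|\sum_{k\in\mathcal S}a_k\phi_k\Big\|_P\le\vartheta\max(\|a\|_1,N\|a\|_\infty). \tag{24}$$

Put $z=y-g(x)$, $\ell'=\log(|\mathcal S|/N)$ and $\tau=(1-\eta)\sqrt{2\ell'/n}/s$, so that $\tau\to0$. Starting from $R_{k,0}=1$, define

$$I_{k,i}=\mathbf 1\{R_{k,i}\le e^{\ell'}\},\qquad R_{k,i}=R_{k,i-1}\Big\{1+\tau I_{k,i-1}\big(z_i\phi_k(x_i)-\mathbb Ez\phi_k\big)\Big\}.$$

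For large $n$, these are nonnegative martingales with $p_kR_{k,i}\le4/N$. Set $\theta'_k=p_kR_{k,n}/\tau$ on $\mathcal S$ and zero elsewhere. Write $\Sigma_i=\sum_kp_kR_{k,i}$.

*The norms.* Let $|a_k|\le1$ be known at time $i$. By (24),

$$\mathbb E\Big(\sum_ka_kp_k(R_{k,i+1}-R_{k,i})\Big)^2\le9\tau^2\vartheta^2\,\mathbb E(\Sigma_i+4)^2.$$

Take $a_k=1$. Since $n\tau^2\vartheta^2\to0$, induction gives $\mathbb E\Sigma_i^2\le2$. Orthogonality of martingale increments then gives, for $j\ge i$,

$$\mathbb E\Big(\sum_ka_kp_k(R_{k,j}-R_{k,i})\Big)^2\le Cn\tau^2\vartheta^2. \tag{25}$$

In particular, $\Sigma_n\to1$ in $L_2$. Since $\|\theta'\|_1=\Sigma_n/\tau$, the first claim follows. By (24), $\|f_{\theta'}\|_P\le\vartheta(\Sigma_n+4)/\tau$, which proves the third.

*The stopped mass.* Let $Y=\sum_kp_kR_{k,n}(1-I_{k,n})$. Taylor's formula, applied to each factor, gives

$$\mathbb ER_{k,n}^{1+\eta}\le\exp\big\{(1+o(1))\,\eta(1+\eta)(1-\eta)^2\ell'\big\}.$$

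Therefore, for large $n$,

$$\mathbb EY\le e^{-\eta\ell'}\max_k\mathbb ER_{k,n}^{1+\eta}\le e^{-\eta^2\ell'}.$$

Since $0\le Y\le\Sigma_n$, we have $Y^2\le2Y+4(\Sigma_n-1)^2$. Thus $\mathbb EY^2=o(1/\ell)$.

*The residuals.* In $f_{\theta'}(x_i)$, split

$$R_{k,n}=R_{k,i-1}+(R_{k,i}-R_{k,i-1})+(R_{k,n}-R_{k,i}).$$

By (24) and (25), the first and third parts contribute $O(\sqrt n\,\vartheta)$ in $L_2$. The middle part contributes

$$z_i\sum_kp_kR_{k,i-1}I_{k,i-1}\phi_k(x_i)^2-\sum_kp_kR_{k,i-1}I_{k,i-1}(\mathbb Ez\phi_k)\,\phi_k(x_i).$$

The second sum is $O(\vartheta)$ in $L_2$, by (24). In the first sum, write $RI=1+(R-1)-R(1-I)$. The three resulting terms are as follows.

- The first equals $z_i$, by (i).
- The second is $O(\sqrt n\,\tau\vartheta)$ in $L_2$, by (25) and the independence of $(x_i,y_i)$ from the earlier samples.
- The third is at most $3A^2Y$ in absolute value.

Hence $\mathbb E(z_i-f_{\theta'}(x_i))^2=o(1/\ell)$ uniformly in $i$, which proves the second claim. $\blacksquare$
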